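\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{Limits of Approximation for Affine Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine which return processes can be approximated by steady-state affine stochastic volatility models on the canonical state space, when the number of factors, the affine drift and the jump laws are unrestricted. At a fixed sampling interval, the limits in law are exactly the stationary infinitely divisible sequences. For any other weakly mixing process with densities, the total variation distance from $N$ returns to the whole class tends to $1-1/e$. We then consider stationary finite-factor models with an analytic diffusion matrix and a factor density. Such a model can be a limit at arbitrarily short intervals only if the diffusion matrix of the log price and suitable factors is already affine. This excludes the log-normal, GARCH diffusion and 3/2 models at all sufficiently short intervals, and a companion result excludes stationary rough log-normal volatility. Finally, we prove that in affine models without jumps every linear combination of returns has a L\'evy density that is completely monotone on each half-line. We deduce cumulant inequalities such as $3\kappa_2\kappa_4\ge4\kappa_3^2$, and show that at every sampling interval the distance from a Bates model to the jump-free class tends to one.
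\end{abstract}
\emph{keywords}: affine jump diffusion; stochastic volatility; infinite divisibility; method of moments; specification testing.\\
MOS subject classification: 60E07; 60J25; 62M07.

\section{Introduction}
Stochastic volatility (SV) models of affine type, such as those of \citet{heston}, \citet{bates} and \citet{bns}, are widely used because their transforms and moments can be computed. \citet{wyh} obtain the moments of discretely sampled returns by a recursion and use them to estimate the Heston model by the method of moments (MM). They also indicate how to proceed when jumps or further factors are added. Such additions are the usual response to a poor fit, and they raise a question that comes before estimation: which return processes can be matched if factors and jumps may be added without limit?

The empirical literature approaches this question by comparing a few affine specifications with non-affine competitors (see, e.g., \citealp{cggt}, and \citealp{cjm}). Such a comparison cannot tell whether a larger affine model would have succeeded. Some theoretical results suggest that it might. Many factors can reproduce the rough Heston model \citep{ajee}, and one fast factor can produce normal inverse Gaussian jumps \citep{mechkov}. Very general diffusions even become affine when lifted to an infinite-dimensional signature space \citep{cst}.

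In the other direction, affine processes on the canonical state space $\R_+^m\times\R^n$ are infinitely divisible (ID). \citet{dfs}, extending \citet{sw}, characterize them by a decomposability property, and \citet{gkr} characterize the forward variance models with an affine transform. These characterizations concern exact properties of a whole family of conditional laws. They do not apply to the approximation of one law of returns with hidden factors. The structure of ID semimartingales is studied by \citet{bor}, whose subject is the decomposition into an independent-increment part and a finite-variation part. The work closest in spirit to ours is that of \citet{bb96,bb97}. They found that the closure of the linear time series models contains Poisson sums of independent copies of stationary processes, so that linearity cannot be tested perfectly.

We answer the question for steady-state affine models on the canonical state space. There are three groups of results.

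First, the closure of the class consists exactly of the stationary ID sequences (Theorem~\ref{thm:closure}). A weakly mixing process with densities is either at distance zero from the class for every sample size, or at a distance that tends to $1-1/e$ (Theorem~\ref{thm:gap}). The upper bound uses the Poisson sums of Bickel and B\"uhlmann. Our contribution is the matching lower bound against all stationary ID laws.

Second, we show that the closure is rigid. Suppose that a stationary finite-factor model, with an analytic diffusion matrix and a factor density, belongs to it at arbitrarily short sampling intervals. Then the log price and suitable functions of the factors have an affine diffusion matrix (Theorem~\ref{thm:rigid}). Hence no number of factors and no choice of jumps approximates the log-normal, GARCH diffusion or 3/2 model once the interval is short enough. The same holds for stationary rough log-normal volatility (Theorem~\ref{thm:rough}). The key fact is that infinite divisibility passes from a semimartingale to its quadratic variation.

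Third, we show that diffusive factors can imitate only mixtures of exponential jumps (Theorem~\ref{thm:cm}). This gives moment inequalities that hold for any number of factors and any sampling interval. It also implies that a given Bates model can be distinguished from all jump-free affine models at once, with both error probabilities tending to zero (Theorem~\ref{thm:one}).

Section 2 defines the model class. Sections 3, 4 and 5 treat the three groups of results in turn, and Section 6 concludes. Two lemmas and one construction are proved in the appendices.

\section{Affine Stochastic Volatility Model}

\subsection{General model}
Let $s(t)$ be the asset price, $x(t)\triangleq\log s(t)-\log s(0)$, and let $v(t)\in\R_+^m\times\R^n$ be a vector of latent factors. We call $(v,x)$ an \emph{affine SV model} if it is a conservative regular affine process in the sense of \citet{dfs} whose characteristics do not depend on $x$. Thus its drift, diffusion matrix and jump measure are affine functions of $v$. The dimensions $m$ and $n$ are arbitrary. The definition covers the Heston, SVJ, SVIJ, SVCJ, multi-factor and BNS models listed by \citet{wyh}. It does not cover matrix-valued affine processes, which need not be ID \citep{cfmt}.

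We always take the model in \emph{steady state}. This means that $v(t)$ converges in law from some deterministic initial value, and that $v(0)$ is given the limit law. For a sampling interval $h>0$ the returns are
\[
y_i\triangleq x(ih)-x((i-1)h),\qquad i\ge1 .
\]
Let $\A$ be the set of laws of the sequences $(y_i)$ obtained in this way. Let $\A_c\subset\A$ be the subset obtained from models without jumps. Stacking factors shows that both sets are closed under sums of independent sequences.

For a law $P$ on sequences, $P_N$ denotes the law of the first $N$ terms. Limits and closures refer to weak convergence of all $P_N$, which is metrizable. We say that $P$ \emph{has densities} if every $P_N$ is absolutely continuous. We write $\tv(P_N,Q_N)\triangleq\sup_A|P_N(A)-Q_N(A)|$.

A stationary law $P$ is \emph{weakly mixing} if there are integers $t_j\to\infty$ such that
\begin{equation}\label{eq:wm}
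\cov_P\big(f(y_1,y_2,\dots),\,g(y_{t_j+1},y_{t_j+2},\dots)\big)\to0
\end{equation}
for all bounded measurable $f$ and $g$. This property follows from mixing and implies ergodicity.

\subsection{Infinite divisibility of returns}
A process is ID if all its finite-dimensional laws are ID. We repeatedly use that this property is preserved by linear maps and weak limits, and that characteristic exponents converge under weak convergence \citep[Section 7]{sato}.

\begin{lemma}\label{lem:id}
Every law in $\A$ is stationary and ID.
\end{lemma}
\begin{proof}
A conservative regular affine process on the canonical state space is ID when started from a deterministic point \citep[Theorem 2.15]{dfs}. The conditional characteristic function of $(y_{j+1},\dots,y_{j+N})$ is a bounded continuous function of $v(jh)$ that does not depend on $j$. As $j\to\infty$, the law of this vector therefore converges to the steady-state law of $(y_1,\dots,y_N)$. Both assertions follow.
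\end{proof}

\section{Approximation by affine models}
In this section $h$ is fixed. We first identify the closure of $\A$, and then compute how far other processes are from it.

\begin{theorem}\label{thm:closure}
A law $P$ belongs to the closure of $\A$ if and only if it is stationary and ID. If such a law has densities, then $\inf_{Q\in\A}\tv(P_N,Q_N)=0$ for every $N$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:id}. Let $P$ be stationary and ID, and let $\Psi$ be the logarithm of the characteristic function of $P_N$.

\emph{Step 1: finite memory.} For $L\ge N$, let $\xi^j$, $j\in\mathbb Z$, be independent with law $P_L^{*1/L}$. Consider the stationary sequence $y_i=\sum_{l=1}^L\xi^{i-l}_l$. Exactly $L-N+1$ of the vectors $\xi^j$ enter all of $y_1,\dots,y_N$. By stationarity of $P$, each of them contributes $\Psi(u)/L$ to the log characteristic function. Another $2(N-1)$ vectors contribute $\Psi(u')/L$, where $u'$ is $u$ with some entries set to zero. The total tends to $\Psi(u)$ as $L\to\infty$.

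Next, $P_L^{*1/L}$ is a limit of compound Poisson laws with finitely many jump values. Since $\A$ is closed under independent sums, it suffices to approximate
\[
y_i=\sum_{l=1}^La_l\Pi_{i-l},\qquad \Pi_j\triangleq z(jh)-z((j-1)h),
\]
where $a_l\in\R$ and $z$ is a Poisson process on $\R$ with rate $\lambda$.

\emph{Step 2: an affine delay.} For an integer $p$, put $k=p/h$ and consider the affine model
\begin{gather*}
dv_1=-kv_1\,dt+dz,\qquad dv_r=k(v_{r-1}-v_r)\,dt\quad(2\le r\le Lp),\\
dx=k\sum_{l=1}^La_lv_{lp}\,dt .
\end{gather*}
In steady state, $kv_r(t)=\sum_{\tau\le t} g_r(t-\tau)$. Here $\tau$ runs over the jump times of $z$, and $g_r$ is the density of a gamma variable $T_r$ with shape $r$ and rate $k$. Consequently
\[
\E\Big|\int_{(i-1)h}^{ih}kv_{lp}(t)\,dt-\Pi_{i-l}\Big|\le2\lambda\,\E|T_{lp}-lh|\le2\lambda h\sqrt{l/p}.
\]
Letting $p\to\infty$ proves the first assertion.

\emph{Step 3: total variation.} Adding $\varepsilon$ times an independent Wiener process to $x$ keeps a model affine. It convolves the law of $N$ returns with $\mathcal N_\varepsilon\triangleq\mathcal N(0,\varepsilon^2hI)$. After this convolution, weak convergence gives pointwise convergence of densities. By Scheff\'e's lemma,
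\begin{equation}\label{eq:smooth}
\inf_{Q\in\A}\tv(P_N*\mathcal N_\varepsilon,Q_N)=0\qquad\text{for every stationary ID law }P.
\end{equation}
If $P_N$ has a density, then $P_N*\mathcal N_\varepsilon\to P_N$ in total variation as $\varepsilon\to0$.
\end{proof}

\begin{remark}
The construction uses a factor-dependent drift. This can be avoided when there is no leverage. Suppose that $y_i=\mu h-IV_i/2+\sqrt{IV_i}\,\epsilon_i$, where $(IV_i)$ is nonnegative, stationary, ID and independent of the i.i.d.\ standard normal variables $\epsilon_i$. Steps 1 and 2 apply to $(IV_i)$ with $a_l\ge0$. Taking $k\sum_la_lv_{lp}$ as the spot variance, we approximate $(y_i)$ by multi-factor models of BNS type with constant $\mu$.
\end{remark}

We now turn to processes outside the closure. Let $\beta_N(\alpha)$ be the largest power against $P_N$ of a randomized test whose level is at most $\alpha$ under every $Q\in\A$.

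\begin{theorem}\label{thm:gap}
Suppose that $P$ is stationary and weakly mixing, has densities, and is not ID. Then, for $0<\alpha<1$ and as $N\to\infty$,
\[
\inf_{Q\in\A}\tv(P_N,Q_N)\uparrow1-e^{-1},\qquad \beta_N(\alpha)\uparrow\min(1,e\alpha).
\]
\end{theorem}

For example, the best power at level $5\%$ tends to about $13.6\%$, whatever the alternative $P$ in the theorem.

The best affine approximation may change with $N$, and the resulting laws need not be tight. We therefore pass to a compact group. Let $\G$ be the compact metrizable group of characters of the discrete group $\Q$. The map $\iota(y)=(e^{\mathrm iuy})_{u\in\Q}$ is a continuous injective homomorphism from $\R$ onto a Borel subgroup of $\G$. We apply $\iota$ coordinatewise to vectors and sequences, and also to their laws. A law $\lambda$ on $\G^m$ is determined by its Fourier coefficients $\hat\lambda(u)$, $u\in\Q^m$. The following lemma is proved in Appendix A. It uses the limit random measure of a subsequence, as in \citet{aldous}.

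\begin{lemma}\label{lem:M}
Let $P$ be stationary and weakly mixing. There are Borel sets $A_N\subset\R^N$ with $P_N(A_N)\to1$ and the following property. Suppose that $Q^{(N)}$ are stationary ID laws with $\limsup_NQ^{(N)}_N(A_N)=c>0$. Then for every $m$ there is a random probability measure $M$ on $\G^m$ such that:
\begin{itemize}
\item[(a)] $\Pr(M=\iota P_m)\ge c$;
\item[(b)] for every $K$, $M$ has the law of a convolution $M^1*\dots*M^K$ of i.i.d.\ random probability measures;
\item[(c)] along a subsequence of $N$ and for some integers $t_j$, we have for all $L$ and all $u_1,\dots,u_L\in\Q^m$
\[
\E\prod_{l=1}^L\hat M(u_l)=\lim_{j_1}\cdots\lim_{j_L}\lim_N\E_{Q^{(N)}}\exp\Big(\mathrm i\sum_{l=1}^Lu_l\cdot(y_{t_{j_l}+1},\dots,y_{t_{j_l}+m})\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Both sequences are nondecreasing in $N$.

\emph{Upper bounds.} Following \citet{bb96}, let $P^\star=e^{-1}\sum_{j\ge0}P^{*j}/j!$. This law is stationary and ID, and $P^\star\ge e^{-1}P$. Apply \eqref{eq:smooth} to $P^\star$ and let $\varepsilon\to0$. It follows that the distance is at most $1-e^{-1}$, and that the level of any test is at least $e^{-1}$ times its power.

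\emph{Lower bounds.} Let $s_N=\sup_{Q\in\A}Q_N(A_N)$ and $c=\limsup_N s_N$. It suffices to show that $c\le e^{-1}$. Indeed, the distance is at least $P_N(A_N)-s_N$, and the test $\min(1,\alpha/s_N)1_{A_N}$ has level at most $\alpha$. Assume $c>0$, choose $m$ such that $P_m$ is not ID, and take $M$ from Lemma~\ref{lem:M}.

Let $U\subset\R^m$ be a closed ball around $0$ on which the characteristic function of $P_m$ has no zero. If a law $\lambda$ on $\G^m$ is a translate of $\iota\lambda'$ for a law $\lambda'$ on $\R^m$, define Khinchin's functional
\[
D(\lambda)\triangleq-\int_U\log|\hat\lambda'(u)|^2\,du\in[0,\infty].
\]
Otherwise put $D(\lambda)=\infty$. This is a Borel function of the symmetrization of $\lambda$.

Suppose that $\lambda_1*\dots*\lambda_K=\iota P_m$. By Fubini's theorem each $\lambda_a$ is carried by one coset of $\iota\R^m$. After translation we obtain a factorization $\lambda_1'*\dots*\lambda_K'=P_m$. Hence
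\[
\sum_aD(\lambda_a)=D_0\triangleq D(\iota P_m)<\infty .
\]
There is also an $\eta>0$, depending only on $P_m$, such that $\max_aD(\lambda_a)\ge\eta$ in every such factorization. To see this, let $X,X'$ be independent with law $\lambda_a'$. Then
\[
D(\lambda_a)\ge\int_U(1-|\hat\lambda_a'(u)|^2)\,du\ge c_U\,\E\min(1,|X-X'|^2)
\]
for a constant $c_U>0$. If no $\eta$ existed, $P_m$ would be, up to shifts, the law of the row sums of a null array. It would then be ID by Khinchin's theorem \citep[Theorem 9.3]{sato}.

By (a) and (b), the i.i.d.\ variables $D_a=D(M^a)$ therefore satisfy
\begin{equation}\label{eq:atom}
c\le\Pr\Big(\sum_{a=1}^KD_a=D_0,\ \max_aD_a\ge\eta\Big).
\end{equation}
We bound this probability by the antichain argument of \citet{erdos}; see \citet{fks} for related bounds with constant $1/e$. Take $K>D_0/\eta$. Then \eqref{eq:atom} forces $p=\Pr(D_1\ge\eta)\in(0,1)$. For each $a$, draw independently a value $D_a^+$ from the law of $D_1$ given $D_1\ge\eta$, and a value $D_a^-$ from its law given $D_1<\eta$. Let $I$ be an independent random set that contains each index independently with probability $p$. We may take $D_a=D_a^+$ for $a\in I$ and $D_a=D_a^-$ otherwise.

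Condition on all $D_a^\pm$. Since $D_a^+>D_a^-$, the sets $I$ that realize the event in \eqref{eq:atom} form an antichain $\mathcal F$. Their sizes lie between $1$ and $D_0/\eta$. The inequality $\sum_{I\in\mathcal F}\binom K{|I|}^{-1}\le1$ of \citet{lubell} gives
\[
c\le\max_{1\le j\le D_0/\eta}\binom Kjp^j(1-p)^{K-j}\le\max_{1\le j\le D_0/\eta}\binom Kj\Big(\frac jK\Big)^j\Big(1-\frac jK\Big)^{K-j}.
\]
As $K\to\infty$, the right side tends to $\max_jj^je^{-j}/j!=e^{-1}$.
\end{proof}

\section{Non-affine models}
Infinite divisibility is hard to read from a stochastic differential equation. In this section we derive a necessary condition that can be checked by differentiation.

\subsection{Quadratic variation}
Squares of ID variables are in general not jointly ID with the variables themselves. The next lemma shows that sums of many small squares are.

\begin{lemma}\label{lem:gram}
For each $n$ let $(Y_n,\xi_{n,1},\dots,\xi_{n,q})$ be ID, with $Y_n\in\R^p$ and $\xi_{n,i}\in\R^{m_n}$. Suppose that
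\begin{equation}\label{eq:null}
\sup_{|u|\le1}\Pr(|u\cdot\xi_{n,i}|>\varepsilon)\to0\qquad\text{for all }i\text{ and all }\varepsilon>0.
\end{equation}
If $\big(Y_n,[\xi_{n,i}\cdot\xi_{n,j}]_{q\times q}\big)$ converges in law, then its limit is ID.
\end{lemma}

\begin{proof}
Let $X=X^1+\dots+X^K$ be a sum of i.i.d.\ vectors, let $X'$ be an independent copy of $X$, and let $\|\cdot\|$ be a seminorm. Symmetrization gives
\[
\Pr(\|X^1-X^2\|>r)\le2\Pr(\|X-X'\|>r)\le4\Pr(\|X\|>r/2).
\]
Since $KX^1=X+\sum_{a\ge2}(X^1-X^a)$, we obtain the dimension-free bound
\begin{equation}\label{eq:root}
\Pr(\|X^1\|>r)\le4K\Pr(\|X\|>r/2).
\end{equation}

Fix $K$ and write the given vector as a sum of $K$ i.i.d.\ vectors $(Y_n^a,\xi^a_{n,1},\dots,\xi^a_{n,q})$. By \eqref{eq:root}, the sequences $Y_n^a$ and $|\xi^a_{n,i}|$ are tight, and $\xi^a_{n,i}$ satisfies \eqref{eq:null}. For $a\ne b$ and $R>0$, independence gives
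\[
\Pr(|\xi^a_{n,i}\cdot\xi^b_{n,j}|>\varepsilon)\le\Pr(|\xi^b_{n,j}|>R)+\sup_{|u|\le1}\Pr(|u\cdot\xi^a_{n,i}|>\varepsilon/R).
\]
The cross products thus tend to zero in probability, and
\[
\big(Y_n,[\xi_{n,i}\cdot\xi_{n,j}]\big)=\sum_{a=1}^K\big(Y^a_n,[\xi^a_{n,i}\cdot\xi^a_{n,j}]\big)+o_P(1).
\]
The summands are i.i.d.\ and tight. Passing to a subsequence shows that the limit law is a $K$-fold convolution power.
\end{proof}

We say that a semimartingale has \emph{spot covariance} $C(t)$ if its continuous martingale part has covariation matrix $\int_0^tC(s)\,ds$.

\begin{lemma}\label{lem:qv}
Let $Y$ be a stochastically continuous semimartingale in $\R^p$ with right-continuous spot covariance $C$. If the process $Y$ is ID, then so is the process $(Y,C)$.
\end{lemma}

\begin{proof}
Fix finitely many times $t_l\le T$. Take partitions of $[0,T]$ that contain them and whose mesh tends to zero. For each coordinate of $Y$ and each $l$, form the vector of its increments over the cells in $[0,t_l]$, padded with zeros. These vectors are linear in $Y$. Their inner products converge in probability to the corresponding quadratic covariations.

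To check \eqref{eq:null}, let $|u|\le1$ and $\delta>0$. At most $\delta^{-2}$ entries of $u$ exceed $\delta$ in absolute value. Their contribution tends to zero in probability, uniformly in $u$, because $Y$ is uniformly stochastically continuous on $[0,T]$. The other entries contribute $\delta$ times the integral of a step function bounded by one. The set of all such integrals against a semimartingale is bounded in probability \citep[Chapter II]{protter}. Letting the mesh and then $\delta$ tend to zero proves \eqref{eq:null}. By Lemma~\ref{lem:gram}, the process $(Y,[Y])$ is ID.

We have $[Y]_t=\int_0^tC(s)\,ds+\sum_{s\le t}\Delta Y(s)\Delta Y(s)^T$, and the sum has derivative zero at almost every $t$. By Fubini's theorem, for almost every $t$ the difference quotients of $[Y]$ at $t$ converge to $C(t)$ almost surely. Hence $(Y,C)$ is ID on a dense set of times. Right-continuity extends this to all times.
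\end{proof}

\subsection{Finite-factor models}
Consider a log price $x$ with $x(0)=0$ and a factor process $Z$ in $\R^d$. We make three assumptions.
\begin{itemize}
\item[(F1)] $(x,Z)$ is a semimartingale, and the law of $(x(t+\cdot)-x(t),Z(t+\cdot))$ does not depend on $t$.
\item[(F2)] $Z$ and its left limits stay in a connected open set $O\subset\R^d$, and $Z(0)$ has a density.
\item[(F3)] $(x,Z)$ has spot covariance $\Sigma(Z(t))$, where $\Sigma$ is real analytic on $O$.
\end{itemize}
Nothing further is assumed about the drift or the jumps, and the Markov property is not needed.

For smooth functions of $(x,z)$ put $\Gamma(f,g)\triangleq\nabla f^T\Sigma\nabla g$. Let $\V$ be the smallest linear space of functions on $O$ that contains the constants and contains $\Gamma(f,g)$ whenever $f,g\in\V\cup\{x\}$. It includes the spot variance $v=\Gamma(x,x)$, the leverage term $\Gamma(x,v)$ and the squared volatility of variance $\Gamma(v,v)$.

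\begin{theorem}\label{thm:rigid}
Assume (F1)--(F3). Suppose that the law of the returns belongs to the closure of $\A$ for a sequence of sampling intervals tending to zero. Then $\dim\V\le d+1$. In particular, there is an analytic map $\psi:O\to\R^q$ with $q\le d$ such that the spot covariance of $(x,\psi(Z))$ is an affine function of $\psi(Z)$.
\end{theorem}

The proof combines Lemma~\ref{lem:qv} with the following geometric fact, which is proved in Appendix B.

\begin{lemma}\label{lem:flat}
Let $Z$ be a random vector with a density on a connected open set $O\subset\R^d$. Let $\psi:O\to\R^q$ be real analytic, with image in no affine hyperplane. If $\psi(Z)$ is ID, then the Jacobian $D\psi$ has rank $q$ at some point. In particular, $q\le d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By Theorem~\ref{thm:closure}, the process $t\mapsto x(\lceil t/h\rceil h)$ is ID along the given sequence of $h$. By right-continuity, $x$ is ID. A c\`adl\`ag process has at most countably many fixed jump times, so (F1) implies that $(x,Z)$ is stochastically continuous.

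Let $\V_0$ be the space of constants. Let $\V_{j+1}$ be spanned by $\V_j$ and the functions $\Gamma(f,g)$ with $f,g\in\V_j\cup\{x\}$. These are finite-dimensional spaces of analytic functions, and their union is $\V$. Let $1,\psi_1,\dots,\psi_q$ be a basis of $\V_j$. We claim that the process $(x,\psi(Z))$ is ID.

This holds for $j=0$. By It\^o's formula, $(x,\psi(Z))$ is a semimartingale whose spot covariance has the entries $\Gamma(f,g)(Z(t))$, with $f,g\in\{x,\psi_1,\dots,\psi_q\}$. Lemma~\ref{lem:qv} therefore carries the claim from $j$ to $j+1$.

Lemma~\ref{lem:flat}, applied to $\psi(Z(0))$, now gives $\dim\V_j\le d+1$ for every $j$. Hence $\dim\V\le d+1$. The last assertion follows by taking a basis $1,\psi_1,\dots,\psi_q$ of $\V$.
\end{proof}

\begin{corollary}\label{cor:one}
Consider a one-factor model that satisfies (F1)--(F3) with $Z=v$. Let the continuous martingale parts of $dx$ and $dv$ be $\sqrt v\,dw^s$ and $\sigma(v)\,dw^v$, with correlation $\rho(v)$. Unless both $\sigma^2(v)$ and $\rho(v)\sigma(v)\sqrt v$ are affine in $v$, there is an $h_0>0$ such that the returns lie outside the closure of $\A$ for every $h<h_0$.
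\end{corollary}
\begin{proof}
The space $\V$ contains $1$, $v$ and both functions. If one of them is not affine, then $\dim\V\ge3$.
\end{proof}

The corollary applies to $\sigma(v)=\sigma_vv^\gamma$ with $\sigma_v>0$ and $\gamma\ne1/2$. This includes the stationary log-normal and GARCH diffusion models ($\gamma=1$) and the 3/2 model. In their usual jump-free forms with $|\rho|<1$, these models have mixing returns, because $v$ is a positive recurrent diffusion. The returns also have densities, being nondegenerate normal given $v(0)$ and $w^v$. By Theorem~\ref{thm:gap}, their distance from the affine class tends to $1-1/e$ for each $h<h_0$.

Multi-factor models are handled in the same way. For example, let $v=z_1+\dots+z_d$ be a sum of independent GARCH diffusions with diffusion coefficients $\sigma_iz_i$. Applying $\Gamma(v,\cdot)$ repeatedly to $v$ gives $j!\sum_i\sigma_i^{2j}z_i^{j+1}$ for $j\ge1$. Hence $\dim\V=\infty$.

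\subsection{Rough and long-memory models}
Lemma~\ref{lem:gram} does not require the variance to be a semimartingale.

\begin{theorem}\label{thm:rough}
Let $G$ be a continuous stationary Gaussian process with $\E[(G(t)-G(0))^2]\sim c^2t^{2H}$ as $t\downarrow0$, where $c>0$ and $0<H<1$. Let $f\ge0$ be real analytic on $\R$ and not a polynomial of degree at most two. Let $x$ be a semimartingale with stationary increments, $x(0)=0$ and spot variance $f(G(t))$. Then there is an $h_0>0$ such that the returns lie outside the closure of $\A$ for every $h<h_0$.
\end{theorem}

\begin{proof}
Suppose not. As in the proof of Theorem~\ref{thm:rigid}, $x$ is stochastically continuous and ID. By Lemma~\ref{lem:qv}, the process $f(G)$ is ID.

Write $G_0=G(0)$. Computing covariances shows that, as $\varepsilon\to0$, the process $(G(\varepsilon t)-G_0)/(c\varepsilon^H)$ converges jointly with $G_0$ to a fractional Brownian motion $B$ independent of $G_0$. The convergence is in the sense of finite-dimensional laws. Hence $(f(G_0),f'(G_0)B(\cdot))$ is ID.

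The correlation of $B(1)$ and $B(\delta)$ is $(1+\delta^{2H}-(1-\delta)^{2H})/(2\delta^H)$, which tends to zero with $\delta$. By self-similarity, the variables $\delta^{-jH}B(\delta^j)$, $1\le j\le n$, converge in law to independent standard normal variables $\zeta_j$. Thus $(f(G_0),\xi_n)$ is ID, where
\[
\xi_n=f'(G_0)(\zeta_1,\dots,\zeta_n)/\sqrt n .
\]
These vectors satisfy \eqref{eq:null}, and $|\xi_n|^2\to f'(G_0)^2$. By Lemma~\ref{lem:gram}, $(f(G_0),f'(G_0)^2)$ is ID. Since $f$ is not constant, Lemma~\ref{lem:flat} gives $f'^2=a+bf$ for some constants $a,b$. Differentiating yields $f''=b/2$, a contradiction.
\end{proof}

The choice $f=\exp$ covers the stationary rough volatility model of \citet{gjr}. The exception for quadratic $f$ is needed, because the square of a centered Ornstein--Uhlenbeck process is a square-root diffusion.

\section{Affine models without jumps}
We now ask whether further diffusive factors can take the place of jumps.

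A law on $\R$ has \emph{completely monotone jumps} if it is ID and has a L\'evy density $\nu$ such that $\nu(x)$ and $\nu(-x)$ are completely monotone on $(0,\infty)$. A normal component is allowed, and $\nu$ may vanish. By Bernstein's theorem, this means that the L\'evy measure has the form
\begin{equation}\label{eq:mix}
\int_{\R\setminus\{0\}}\mathrm{Law}(sE)\,\pi(ds),\qquad E\text{ standard exponential},
\end{equation}
for a measure $\pi$.

For an ID variable $S$, put $F(z)\triangleq z^{-1}\log\E e^{zS}$ for $z\in\mathrm i(0,\infty)$, using the continuous logarithm that vanishes at $z=0$. We use two known results.
\begin{itemize}
\item $S$ has completely monotone jumps if and only if $F$ extends holomorphically to the upper half-plane with $\operatorname{Im}F\ge0$ (\citealp{rogers}; \citealp[Theorem 3.3]{kw19}).
\item By Pick's theorem \citep{donoghue}, such an extension exists if and only if the kernel
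\begin{equation}\label{eq:pick}
\frac{F(z)-\overline{F(w)}}{z-\bar w},\qquad z,w\in\mathrm i(0,\infty),
\end{equation}
is positive semidefinite.
\end{itemize}
In particular, the class of laws with completely monotone jumps is weakly closed. It is known to contain the normal inverse Gaussian limits of the Heston model \citep{kr,mechkov}, and to describe boundary traces of planar diffusions \citep{kw23}. We show that it contains the returns of every affine diffusion at every horizon.

\begin{theorem}\label{thm:cm}
Under any law in the closure of $\A_c$, every finite linear combination of returns has completely monotone jumps. Conversely, every i.i.d.\ sequence whose marginal law has completely monotone jumps belongs to the closure of $\A_c$.
\end{theorem}

\begin{proof}
The converse is proved in Appendix C. For the first assertion, weak closedness and the proof of Lemma~\ref{lem:id} allow us to consider an affine diffusion $Y=(v,x)$ with a deterministic initial value.

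Let $I$ index the nonnegative coordinates and $J$ the remaining ones. Write the drift as $b+\beta Y$ and the diffusion matrix as $\alpha_0+\sum_{i\in I}Y_i\alpha_i$. The admissibility conditions \citep[Theorem 3.2]{fm} give the following:
\begin{itemize}
\item each $\alpha_i$, $i\in I\cup\{0\}$, is positive semidefinite, and its $j$th column vanishes for $j\in I\setminus\{i\}$;
\item for $i\in I$ we have $b_i\ge0$, $\beta_{ij}\ge0$ when $j\in I\setminus\{i\}$, and $\beta_{ij}=0$ when $j\in J$.
\end{itemize}

Write the linear combination as $S=\sum_{n=1}^N\theta_nx(nh)$. Apply the affine transform formula backwards over the sampling intervals, and divide the Riccati equations by $z$. This gives $F(z)=g_0+g^TY(0)$, evaluated at backward time $Nh$, where
\begin{gather*}
\dot g_0=\tfrac z2\,g^T\alpha_0g+b^Tg,\qquad \dot g_i=\tfrac z2\,g^T\alpha_ig+(\beta^Tg)_i\quad(i\in I),\\
\dot g_J=\beta_{JJ}^Tg_J .
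\end{gather*}
The initial values are zero, and $\theta_n$ is added to the $x$-coordinate of $g$ at backward time $(N-n)h$. The solution exists globally because $z$ is imaginary. The vector $g_J$ is real and does not depend on $z$.

For $i\in I\cup\{0\}$ define
\[
\Lambda_i(z,w)\triangleq\frac{g_i(z)-\overline{g_i(w)}}{z-\bar w}.
\]
These kernels start from zero and are continuous in time. With $g=g(z)$ and $\tilde g=\overline{g(w)}$, we have the identity
\[
z\,g^T\alpha_ig-\bar w\,\tilde g^T\alpha_i\tilde g=(z-\bar w)\,g^T\alpha_i\tilde g+(zg+\bar w\tilde g)^T\alpha_i(g-\tilde g).
\]
The vector $g-\tilde g$ is supported on $I$. So $\alpha_0(g-\tilde g)=0$, and for $i\in I$ the vector $\alpha_i(g-\tilde g)$ is $g_i-\tilde g_i$ times the $i$th column of $\alpha_i$. Putting $\ell_i(z)=\frac12\big(z(\alpha_ig(z))_i+\beta_{ii}\big)$, we obtain
\begin{align*}
\dot\Lambda_i&=\tfrac12\,g(z)^T\alpha_i\overline{g(w)}+\big(\ell_i(z)+\overline{\ell_i(w)}\big)\Lambda_i+\sum_{j\in I\setminus\{i\}}\beta_{ji}\Lambda_j,\qquad i\in I,\\
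\dot\Lambda_0&=\tfrac12\,g(z)^T\alpha_0\overline{g(w)}+\sum_{i\in I}b_i\Lambda_i .
\end{align*}
Given $g$, this system is linear. Its source terms are positive semidefinite kernels, and its coupling coefficients $\beta_{ji}$ and $b_i$ are nonnegative. Its integrating factors have the form $\chi(z)\overline{\chi(w)}$, and multiplication by such a factor preserves positive semidefiniteness. Variation of constants and Picard iteration therefore show that every $\Lambda_i$ is positive semidefinite. So is the kernel \eqref{eq:pick}, which equals $\Lambda_0+\sum_{i\in I}Y_i(0)\Lambda_i$.
\end{proof}

The theorem restricts the moments that an MM estimator can match.

\begin{corollary}\label{cor:hankel}
Let $S$ be a finite linear combination of returns under a law in the closure of $\A_c$, with cumulants $\kappa_n$. If $\E S^{2r+2}<\infty$, then the matrix
\[
\Big[\frac{\kappa_{i+j+2}}{(i+j+2)!}\Big]_{0\le i,j\le r}
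\]
is positive semidefinite. In particular, if $\E S^4<\infty$, then $3\kappa_2\kappa_4\ge4\kappa_3^2$.
\end{corollary}
\begin{proof}
Let $\sigma^2$ be the variance of the normal component. By \eqref{eq:mix}, $\kappa_{n+2}/(n+2)!$ is the $n$th moment of the measure $s^2\pi(ds)+\frac12\sigma^2\delta_0$. The last assertion is the case $r=1$.
\end{proof}

Thus the excess kurtosis is at least $4/3$ times the squared skewness. Compound Poisson returns with exponential jumps lie in the closure of $\A_c$ and attain equality. Infinite divisibility alone gives only the constant $1$.

The next theorem shows that the barrier $1/e$ of Theorem~\ref{thm:gap} need not arise when the null hypothesis has no jumps.

\begin{theorem}\label{thm:one}
Let $P$ be stationary and weakly mixing, with finite variance. Suppose that, for some finite linear combination $S$ of returns and an independent copy $S'$, the law of $S-S'$ does not have completely monotone jumps. Then there are Borel sets $A_N\subset\R^N$ with
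\[
P_N(A_N)\to1,\qquad\sup_{Q\in\A_c}Q_N(A_N)\to0 .
\]
In particular, $\inf_{Q\in\A_c}\tv(P_N,Q_N)\to1$.
\end{theorem}

\begin{proof}
By weak closedness we may take $S=a\cdot(y_1,\dots,y_m)$ with $a\in\Q^m$. Let $A_N$ be the sets of Lemma~\ref{lem:M}. If the conclusion fails, that lemma provides $c>0$ and a random measure $M$ built from laws in $\A_c$. Put $\varphi(u)=|\hat M(ua)|^2$ for positive rational $u$.

Recall that a complete Bernstein function has the form $B(t)=b_0+b_1t+\int_{(0,\infty)} t(t+\tau)^{-1}\varrho(d\tau)$, with $b_0,b_1\ge0$ and a measure $\varrho$. These are the Laplace exponents of the possibly killed subordinators with completely monotone L\'evy density. They are closed under finite pointwise limits \citep[Chapters 6 and 7]{ssv}. Let $\mathcal E$ consist of the zero function and the functions $e^{-B(u^2)}$ on the positive rationals. Since $B$ is nondecreasing and $B(t)/t$ is nonincreasing, $\mathcal E$ is closed under pointwise limits.

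By \eqref{eq:mix}, $\mathcal E$ contains the modulus of the characteristic function of every law with completely monotone jumps. Theorem~\ref{thm:cm} and Lemma~\ref{lem:M}(c), with frequencies $\pm\theta_lua$, now give
\begin{equation}\label{eq:E}
u\mapsto\E\prod_{l=1}^L\varphi(\theta_lu)\ \text{ belongs to }\mathcal E\qquad\text{for all positive }\theta_1,\dots,\theta_L\in\Q .
\end{equation}

\emph{Step 1: the variance of $M$.} Let $q(u)=(1-\varphi(u))/u^2$ and $W=\sup_uq(u)\in[0,\infty]$. The inequality $1-\cos nt\le n^2(1-\cos t)$ gives $q(u)\le q(u/n)$ for positive integers $n$. Hence $q(u/n!)\to W$, and
\[
\varphi(u/n!)^{(n!)^2}\to e^{-u^2W}.
\]
It follows that $W$ is additive under convolution. On the event $\{M=\iota P_m\}$ it equals $w\triangleq\var(S)$. By \eqref{eq:E} and bounded convergence, $\E e^{-u^2W}$ and $\E[\varphi(u)e^{-\lambda^2u^2W}]$ belong to $\mathcal E$ for every positive integer $\lambda$.

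The first membership shows that $W$ is the value at time one of a possibly killed subordinator with absolutely continuous L\'evy measure. The only possible finite atom of such a variable is its essential infimum. Since $\Pr(W=w)\ge c$, we have $W\ge w$ almost surely.

\emph{Step 2: $\varphi$ is constant on $\{W=w\}$.} Write $M=M^1*\dots*M^K$, with corresponding $\varphi^j$ and $W^j$. The $W^j$ are i.i.d.\ with sum at least $w$, so $W^j\ge w/k_0$ almost surely with $k_0=K$. Therefore $\{W=w\}=\bigcap_j\{W^j=w/K\}$. Given this event, $\varphi(u)$ is a product of $K$ independent variables with values in $[1-u^2w/K,1]$. The conditional variance of $\log\varphi(u)$ is thus $O(1/K)$. It does not depend on $K$, so it is zero. Hence $\varphi(u)=|\E_Pe^{\mathrm iuS}|^2$ almost surely on $\{W=w\}$.

\emph{Step 3: isolating this event.} Write $\E[\varphi(u)e^{-\lambda^2u^2W}]=e^{-B_\lambda(u^2)}$. As $W\ge w$, we have $B_\lambda(t)\ge\lambda^2wt$. The linear coefficient of $B_\lambda$ is then at least $\lambda^2w$, and so $\E[\varphi(u)e^{-\lambda^2u^2(W-w)}]$ belongs to $\mathcal E$. Letting $\lambda\to\infty$ shows that
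\[
\Pr(W=w)\,|\E_Pe^{\mathrm iuS}|^2=e^{-B(u^2)}
\]
for a complete Bernstein function $B$. The characteristic exponent of $S-S'$ is therefore $B(u^2)-B(0+)$. This is the exponent of a symmetric law with L\'evy measure of the form \eqref{eq:mix}, contrary to the assumption.
\end{proof}

\begin{corollary}
The conclusion of Theorem~\ref{thm:one} holds, for every $h>0$, for a Bates model: a steady-state Heston model whose log price has independent compound Poisson jumps with rate $\lambda>0$ and a nondegenerate normal density $\phi$.
\end{corollary}
\begin{proof}
The returns are mixing and have finite variance. Take $S=y_1$. By Theorem~\ref{thm:cm} for the Heston part, the L\'evy density of $S-S'$ on $(0,\infty)$ is a completely monotone function plus $\lambda h(\phi(x)+\phi(-x))$. A completely monotone function extends analytically to $\operatorname{Re}x>0$ and is bounded on the line $\operatorname{Re}x=1$. The entire function $\phi(x)+\phi(-x)$ is unbounded on that line. So the sum is not completely monotone.
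\end{proof}

\section{Conclusion}
Adding factors and jumps to a steady-state affine SV model on the canonical state space reaches every stationary ID return process and no other. At short sampling intervals, the standard non-affine models considered in Section 4 remain out of reach. Without jumps the class obeys further moment inequalities at every sampling interval, and it cannot imitate normal jumps.

Three questions are left open. We have no explicit value for the threshold $h_0$ in Section 4. Theorem~\ref{thm:rigid} restricts only the diffusion matrix, so it does not decide which nonlinear drifts keep a square-root model in the closure. Finally, we have characterized the closure of $\A_c$ only within the i.i.d.\ sequences.

\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:M}}
Let $\Omega=\G^{\mathbb N}$ and $\bar P=\iota P$. Choose nonnegative continuous functions $F_1,F_2,\dots$ on $\Omega$, each depending on finitely many coordinates, that are dense among the nonnegative continuous functions. Let $\bar F_{j,N}$ be the average of $F_j$ over those shifts of $\iota y$ for which only $y_1,\dots,y_N$ are needed. Define
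\[
A_N\triangleq\Big\{\bar F_{j,N}\ge\int F_j\,d\bar P-1/J_N\ \text{ for all }j\le J_N\Big\}.
\]
By the ergodic theorem, $P_N(A_N)\to1$ if $J_N\to\infty$ slowly enough.

Given the laws $Q^{(N)}$, pass to a subsequence along which $Q_N^{(N)}(A_N)\to c$. By compactness and a diagonal argument, we may also assume that $\iota\big((Q^{(N)})^{*1/K}\big)$ converges for every $K$ to a law $R_K$ on $\Omega$. Then $R_1=R_K^{*K}$. By stationarity, for large $N$,
\[
\int F_j\,d(\iota Q^{(N)})=\E_{Q^{(N)}}\bar F_{j,N}\ge Q_N^{(N)}(A_N)\Big(\int F_j\,d\bar P-1/J_N\Big).
\]
Hence $R_1\ge c\bar P$.

For $\omega\in\Omega$ let $B_j(\omega)=(\omega_{t_j+1},\dots,\omega_{t_j+m})$, with $t_j$ as in \eqref{eq:wm}. Pass to a subsequence of $j$ along which the law of $(\omega,B_j(\omega))$ under $R_K$ converges for every $K$. Disintegrate the limit as $R_K(d\omega)M_K(\omega,\cdot)$. Let $\chi_u$ be the character of $\G^m$ indexed by $u\in\Q^m$. Continuous functions are dense in $L^2(R_K)$, so
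\begin{equation}\label{eq:weak}
\chi_u(B_j)\to\hat M_K(u)\quad\text{weakly in }L^2(R_K).
\end{equation}
We take $M=M_1$, under $R_1$.

(a) Since $\bar P\le R_1/c$, the convergence \eqref{eq:weak} with $K=1$ also holds weakly in $L^2(\bar P)$. By \eqref{eq:wm}, the limit there is the constant $\hat P_m(u)$. Thus $M=\iota P_m$ almost surely under $\bar P$, and $R_1(M=\iota P_m)\ge c$.

(b) Let $\omega^1,\dots,\omega^K$ be independent with law $R_K$, and let $\omega$ be their sum. Then
\[
\chi_u(B_j(\omega))=\prod_{a=1}^K\chi_u(B_j(\omega^a)).
\]
Take weak limits in $L^2(R_K^{\otimes K})$. The left side tends to $\hat M(\omega)(u)$, because composition with the sum is an isometry from $L^2(R_1)$ into this space. The right side tends to $\prod_a\hat M_K(\omega^a)(u)$, as one sees by testing against product functions. Therefore $M(\omega)=M_K(\omega^1)*\dots*M_K(\omega^K)$ almost surely.

(c) The limit in $N$ is $\int\prod_l\chi_{u_l}(B_{j_l})\,dR_1$. Apply \eqref{eq:weak} to one factor at a time. \qed

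\section*{Appendix B: Proof of Lemma~\ref{lem:flat}}
We use induction on $q$. The case $q=1$ is clear, since $\psi$ is not constant. Let $q\ge2$, let $r$ be the largest rank of $D\psi$, and let $\Lambda$ be the law of $Y=\psi(Z)$. Recall that the zero set of a nonzero analytic function on $O$ is a Lebesgue null set.

\emph{Step 1: small translations.} There are random vectors $J_n$, independent of $Y$, such that
\begin{equation}\label{eq:shift}
0<|J_n|\le1/n,\qquad\tv(\mathrm{Law}(Y+J_n),\Lambda)\to0 .
\end{equation}
If $\Lambda$ has a nonzero normal component, take $J_n=e_0/n$, where $e_0$ is a unit vector in the range of its covariance matrix. Otherwise its L\'evy measure $\nu$ is infinite, because $\Lambda$ has no atom. Choose an annulus $\{\delta_n<|y|\le1/n\}$ of finite $\nu$-mass $L_n\ge n$. Draw $J_n$ from the normalized restriction of $\nu$ to it. Then $Y$ is distributed as a sum of a Poisson$(L_n)$ number of copies of $J_n$ and an independent remainder. Adding $J_n$ increases this number by one, which changes its law by $o(1)$ in total variation.

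\emph{Step 2: a common tangent direction.} The set where $D\psi$ has rank $r$ is open, and its complement is null. Choose a point of this set in the support of $Z$. By the constant rank theorem, $\psi$ maps a neighborhood of the point onto an embedded $r$-dimensional manifold $\mathcal S$. Its tangent space at $\psi(z)$ is the range of $D\psi(z)$. Let $C_0$ be a closed ball around the point within this neighborhood, and let $C=\psi(C_0)$. Then $\Pr(Z\in C_0)>0$.

Let $C^{1/n}$ be the closed $1/n$-neighborhood of the compact set $C$. By \eqref{eq:shift},
\[
\Pr(Y\in C,\ Y+J_n\notin C)\le\Pr(Y+J_n\in C^{1/n}\setminus C)\le\Lambda(C^{1/n}\setminus C)+o(1)\to0 .
\]
By Fubini's theorem and passage to a subsequence, there are deterministic nonzero vectors $y_n\to0$ such that
\[
\sum_n\Pr(Y\in C,\ Y+y_n\notin C)<\infty,\qquad y_n/|y_n|\to e
\]
for some unit vector $e$. By the Borel--Cantelli lemma, almost surely on $\{Z\in C_0\}$ we have $\psi(Z)+y_n\in\mathcal S$ for all large $n$. So $e$ is tangent to $\mathcal S$ at $\psi(Z)$. It follows that $e$ lies in the range of $D\psi(z)$ on a set of $z\in C_0$ of positive Lebesgue measure.

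\emph{Step 3: projection.} Let $\tilde\psi$ be the orthogonal projection of $\psi$ onto $e^\perp$. All $r\times r$ minors of $D\tilde\psi$ vanish on a set of positive measure, and hence on $O$. The vector $\tilde\psi(Z)$ is ID, and the image of $\tilde\psi$ lies in no affine hyperplane of $e^\perp$. The induction hypothesis gives $q-1\le r-1$, so $r=q$. \qed

\section*{Appendix C: Exponential jumps from square-root factors}
Here we prove the converse part of Theorem~\ref{thm:cm}. Consider the laws on $\R$ whose i.i.d.\ sequences lie in the closure of $\A_c$. This set contains the normal laws and the constants. It is closed under convolution, multiplication by real numbers and weak limits. By truncating and discretizing $\pi$ in \eqref{eq:mix}, it suffices to treat a compound Poisson law with standard exponential jumps.

Fix $b>0$. For an integer $p$ and $k>0$, take independent Wiener processes $w_r$ and let
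\begin{align*}
dv_1&=(b-kv_1)\,dt+\sqrt{2kv_1/p}\,dw_1,\\
dv_r&=k(v_{r-1}-v_r)\,dt+\sqrt{2kv_r/p}\,dw_r\qquad(2\le r\le p),\\
dx&=kv_p\,dt .
\end{align*}
The drift matrix of $v$ has the single eigenvalue $-k$, so this affine diffusion has a steady state. Let $f=\sum_{i=1}^Nu_i1_{((i-1)h,ih]}$ with $u_i\ge0$. The affine transform formula gives
\[
\E\exp\Big(-\sum_{i=1}^Nu_iy_i\Big)=\exp\Big(-b\int_0^\infty\chi_1(t)\,dt\Big),
\]
where $\chi_{p+1}(t)=f(Nh-t)$ and
\[
\dot\chi_r=k\big(\chi_{r+1}-\chi_r-\chi_r^2/p\big),\qquad\chi_r(0)=0\qquad(1\le r\le p).
\]

For two nonnegative inputs $\chi_{r+1}$ and $\tilde\chi_{r+1}$, the solutions are nonnegative and satisfy
\[
\frac d{dt}|\chi_r-\tilde\chi_r|\le k|\chi_{r+1}-\tilde\chi_{r+1}|-k|\chi_r-\tilde\chi_r| .
\]
So the map from input to solution does not increase distances in $L^1(0,\infty)$. Let $T_p$ be the inverse of $s\mapsto s+s^2/p$ on $[0,\infty)$. Suppose the input is a compactly supported step function $g$. On each step, the solution approaches $T_p(g)$ at an exponential rate of at least $k$. It therefore converges to $T_p(g)$ in $L^1$ as $k\to\infty$. By downward induction on $r$,
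\[
\lim_{k\to\infty}\int_0^\infty\chi_1(t)\,dt=h\sum_{i=1}^NT_p^{\circ p}(u_i).
\]

For $u>0$, the iterates $s_j=T_p^{\circ j}(u)$ lie in $(0,u]$ and satisfy $1/s_{j+1}-1/s_j=1/(p+s_{j+1})$. Hence $T_p^{\circ p}(u)\to u/(1+u)$ as $p\to\infty$. The limiting Laplace transform is
\[
\prod_{i=1}^N\exp\Big(-bh\,\frac{u_i}{1+u_i}\Big).
\]
It belongs to i.i.d.\ compound Poisson variables with intensity $bh$ and standard exponential jumps. \qed

\end{document}
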